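# Exact Debiasing of Local Likelihood Estimators with $k$-Nearest Neighbor Bandwidths

Claude

*Autonomous unpublished manuscript*

## Abstract

Local likelihood estimators of $\int f^\alpha$ that use a fixed number of neighbors are debiased by a constant derived from a large-sample limit. We ask whether they can be debiased exactly, at every sample size and for every density in the local model. Ranking neighbors by randomized distances, we obtain closed-form estimators of $\int f^\alpha$, $\alpha>1$, and of the Shannon entropy that have no bias at any Gaussian. We then classify when exact debiasing is possible. It is always possible for $\alpha=2,3,\dots$ and never for $\alpha<1$. For all other orders it requires precisely a Gaussian kernel and a quadratic local model. Our estimator of $\int f^\alpha$ is consistent whenever the integral is finite. For Gaussians, their smooth perturbations, and a mixture of crossing Gaussians, its relative error bounds do not deteriorate as the covariance becomes singular.

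## 1 Introduction

Given i.i.d. samples $X_1,\dots,X_n\in\mathbb R^d$ from a density $f$, we want to estimate
$$J_\alpha=\int f^\alpha(x)\,dx=\mathbb E[f(X)^{\alpha-1}].$$
This integral determines the Rényi entropy $H_\alpha=\log J_\alpha/(1-\alpha)$. Resubstitution estimators average an estimate of $f(X_i)^{\alpha-1}$ over the sample.

Gao, Oh and Viswanath [GOV16, GOV17] build that estimate from the local likelihood density estimator (LLDE) of [Loa96, HJ96], which fits a Gaussian around each point. Their bandwidth is the $k$-th nearest neighbor distance, with $k$ fixed. The resulting $k$-LNN estimator is corrected by a simulated constant, derived in a limit where $f$ is flat across the window.

The reason to fit a Gaussian, however, is that $f$ may be far from flat. The experiments of [GOV17] use correlations as high as $0.99999$ and as few as 100 samples, so the window can be much wider than the data. This suggests a question.

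> *Can a local likelihood estimator with a fixed number of neighbors be debiased exactly, at every sample size, for every density in its own local model?*

The exact corrections we know of concern locally constant densities. The mass of a nearest neighbor ball has a Beta law, which underlies the constants in [KL87, LPS08, SP16]; its Gamma limit is inverted in [RGKNL]. Ao and Li [AL23] obtain an entropy estimator that is unbiased for the uniform law on a known cube. The local Gaussian and ellipsoidal methods of [GVG14, LP15, LSB17] come with no exactness guarantee. Weighted estimators [BSY19, BS23] cancel terms of a bias expansion and attain the parametric rate for smooth densities, but not uniformly as the density becomes thin. For $k$-LNN, [GOV17] proves consistency and a variance of order $(\log n)^2/n$ under a boundedness ansatz, and gives no rate for the bias.

We answer the question by combining two classical devices. One is ranking by a randomized key, as in order sampling and priority sampling [Ros97, DLT07]. The other is unbiased estimation of normal densities and related functions [Kol50, GO69]. The results are arranged as follows.

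- In Section 2 we construct the estimators and show that they are exactly unbiased for every Gaussian.
- In Section 3 we determine the kernels, degrees and orders that allow exact debiasing. We also show that ordinary nearest neighbors do not suffice for non-integer $\alpha$.
- In Section 4 we bound the error for arbitrary densities, with no ansatz. On the distributions of all four experiments of [GOV17], the relative mean squared error is $O(1/n)$ uniformly in the correlation.

## 2 Local Likelihood with Randomized Nearest Neighbors

Throughout, $s=\alpha-1$, $|A|$ is a determinant, and $\psi$ is the digamma function.

Let $R$ be a random variable in $(0,\infty)$, and define the kernel $K(u)=\mathbb P(R\ge\|u\|)$. Up to a null set, this covers every radial non-increasing kernel that tends to $1$ at the origin and to $0$ at infinity. The choice $R\equiv1$ gives the uniform kernel. The choice $R=\sqrt{2E}$, with $E$ standard exponential, gives $K(u)=e^{-\|u\|^2/2}$.

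Given a point $x$ and $n-1\ge k+1$ samples, draw independent copies $R_j$ of $R$ and rank the samples by
$$D_j=\|X_j-x\|/R_j .$$
Let $Z_1,\dots,Z_k$ be the displacements $X_j-x$ of the $k$ samples with smallest $D_j$, listed by index. The bandwidth $\rho$ is the $(k+1)$-th smallest $D_j$. Put
$$m(x,h)=\int K(z/h)f(x+z)\,dz,\qquad q_{x,h}(z)=\frac{K(z/h)f(x+z)}{m(x,h)} .$$

**Lemma 2.1.** *For every $f$ and $x$, the mass $U=m(x,\rho)$ has the law $\mathrm{Beta}(k+1,n-1-k)$. Given $\rho=h$, the vectors $Z_1,\dots,Z_k$ are i.i.d. with density $q_{x,h}$.*

Thus $f(x)=U\,q_{x,\rho}(0)$, where the law of the first factor is known and we hold a sample from the second. In particular, for $s<k+1$,
$$B_n:=\mathbb E[U^{-s}]=\frac{\Gamma(k+1-s)\,\Gamma(n)}{\Gamma(k+1)\,\Gamma(n-s)} .\tag{1}$$

### 2.1 Estimator of $J_\alpha$

Take $K(u)=e^{-\|u\|^2/2}$. If $f$ is Gaussian, then so is $q_{x,h}$, for every $h$. Let
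$$\mu=\frac1k\sum_j Z_j,\qquad \Sigma=\frac1k\sum_j Z_jZ_j^T-\mu\mu^T .$$
For $s>0$ and $k>d+s$, define
$$T=\Big(\frac{k}{k-s}\Big)^{d/2}\prod_{j=1}^d\frac{\Gamma(\frac{k-j}2)}{\Gamma(\frac{k-s-j}2)}\;|\pi k\Sigma|^{-s/2}\Big(1-\frac{s}{k-s}\,\mu^T\Sigma^{-1}\mu\Big)_+^{(k-s-d-2)/2},\tag{2}$$
with $T=0$ when the last bracket is not positive. For large $k$, this is close to the $s$-th power of the factor $|2\pi\Sigma|^{-1/2}e^{-\mu^T\Sigma^{-1}\mu/2}$ in the LLDE.

Let $T_i$ be the value of (2) at $x=X_i$, computed from the other samples with independent radii $R_{ij}$. Our estimator is
$$\widehat J_\alpha=\frac1{nB_n}\sum_{i=1}^nT_i .\tag{3}$$

### 2.2 Entropy estimators

We estimate $H_\alpha$ by $\log\widehat J_\alpha/(1-\alpha)$. For the Shannon entropy $H$, take $k\ge d+3$ and set
$$T^0=\frac12\log|\pi k\Sigma|-\frac12\sum_{j=1}^d\psi\Big(\frac{k-j}2\Big)+\frac{k-d-2}{2k}\,\mu^T\Sigma^{-1}\mu-\frac d{2k},$$
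$$\widehat H=\psi(n)-\psi(k+1)+\frac1n\sum_{i=1}^nT_i^0 .$$

**Theorem 1.** *Let $f$ be any Gaussian density on $\mathbb R^d$, and let $n\ge k+2$. For every $x$,*
$$\mathbb E[T]=B_nf(x)^s,\qquad \mathbb E[T^0]=-\log f(x)+\psi(k+1)-\psi(n).$$
*Consequently $\mathbb E[\widehat J_\alpha]=J_\alpha$ and $\mathbb E[\widehat H]=H$.*

It follows that $\widehat H(X)+\widehat H(Y)-\widehat H(X,Y)$ is unbiased for the mutual information of any nonsingular jointly Gaussian pair, however strong the dependence. We prove Lemma 2.1 and Theorem 1 in Section 6.

## 3 When Exact Debiasing Is Possible

Local likelihood is defined for any kernel and any polynomial degree. Fix a kernel $K$ as in Section 2 and an even degree $\ell\ge2$.

For $\alpha\ne1$, we say that $(K,\ell)$ *can be debiased exactly at order $\alpha$* if there are an integer $k\ge1$ with $k+1>s$ and a real Borel function $T$ such that
$$\mathbb E[T(Z_1,\dots,Z_k,\rho)]=B_nf(x)^s .\tag{4}$$
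The identity must hold, with absolute convergence, for all $n\ge k+2$, all $x$, and all densities $f$ whose logarithm is a polynomial of degree at most $\ell$. For $\alpha=1$, the right side is replaced by $-\log f(x)+\psi(k+1)-\psi(n)$. These normalizations are the finite-sample constants of the classical nearest neighbor estimators.

**Theorem 2.** *Let $\alpha>0$ and $d\ge1$. The pair $(K,\ell)$ can be debiased exactly at order $\alpha$ if and only if one of the following holds:*

1. *$\alpha\in\{2,3,\dots\}$;*
2. *$\alpha\ge1$, $\ell=2$, and $K(u)=e^{-c\|u\|^2}$ for some $c>0$.*

| Order | Gaussian $K$ and $\ell=2$ | Every other $(K,\ell)$ |
|---|---|---|
| $0<\alpha<1$ | no | no |
| $\alpha=1$, or non-integer $\alpha>1$ | yes | no |
| $\alpha=2,3,\dots$ | yes | yes |

The Gaussian kernel and the quadratic model were chosen in [GOV16] because they give a closed form. Theorem 2 shows that, among these pairs, no other allows exact debiasing of the Shannon entropy.

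The proof reduces (4) to the statement that a fractional power of a Laplace transform is again a Laplace transform. For positive measures, this question is familiar from exponential dispersion models [Jør87], and complex zeros are a standard obstruction. Here the quadratic parameter makes the transform solve a heat equation, which forces a simple zero unless the kernel is Gaussian.

For ordinary neighbors, changing the normalization does not help.

**Proposition 3.1.** *Let $\alpha>0$ be a non-integer. Let $T\ge0$ be a symmetric Borel function of the displacements of the $k$ ordinary nearest neighbors of $x$, not almost everywhere zero. Then there are no finite constants $b_n$ and no $n_0$ such that $\mathbb E[T]=b_nf(x)^s$ for all Gaussian $f$ and all $n\ge n_0$.*

This covers the summand of the $k$-LNN estimator at any fixed truncation level. Both results are proved in Section 7.

## 4 Error Bounds for General Densities

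We return to the estimator (3). Its bias is governed by the local distance from $f$ to the Gaussian model. For $f(x)>0$, define
$$\varepsilon(x,h)^2=1\wedge\inf_g\frac1{m(x,h)}\int K\Big(\frac{u-x}h\Big)\Big(\sqrt{f(u)}-\sqrt{g(u)}\Big)^2du .$$
The infimum is over functions $g$ with $g(x)=f(x)$ whose logarithm is a polynomial of degree at most two. Let $\varepsilon_n(x)^2=\mathbb E[\varepsilon(x,\rho)^2]$.

**Theorem 3.** *Let $\alpha>1$, $k>d+2\alpha$ and $n\ge k+2$. For every density with $J_\alpha<\infty$,*
$$\lim_{n\to\infty}\mathbb E|\widehat J_\alpha-J_\alpha|=0 .\tag{5}$$
*Further, with $C$ depending only on $d,k,\alpha$,*
$$\mathrm{Var}[\widehat J_\alpha]\le C\,J_{2\alpha-1}/n,\tag{6}$$
$$|\mathbb E\widehat J_\alpha-J_\alpha|\le C\min\Big\{\big(J_{2\alpha-1}\,\mathbb E[\varepsilon_n(X)^2]\big)^{1/2},\ \|f\|_\infty^s\,\mathbb E[\varepsilon_n(X)]\Big\}.\tag{7}$$

By (5), the Rényi entropy estimate converges in probability, with no smoothness or tail assumption.

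In the next statement, $\|\eta\|_{C^\beta}\le C_0$ means that the derivatives of orders $0,\dots,\lceil\beta\rceil-1$ are bounded by $C_0$, and that those of top order are Hölder with exponent $\beta-\lceil\beta\rceil+1$ and constant $C_0$.

**Corollary 4.1.** *Under the conditions of Theorem 3, let $\mathcal R_n=\mathbb E[(\widehat J_\alpha/J_\alpha-1)^2]$.*

1. *If $f$ is Gaussian, then $\mathcal R_n\le C/n$.*
2. *Let $f=\gamma e^\eta$, where $\gamma$ is a Gaussian density with covariance $\preceq I$, and $\|\eta\|_{C^\beta}\le C_0$ with $0<\beta\le3$. Then $\mathcal R_n\le C(n^{-1}+n^{-2\beta/d})$.*
3. *Let $f$ be the equal mixture of the two centered bivariate Gaussians with unit variances and correlations $r$ and $-r$, where $|r|<1$. Then $\mathcal R_n\le C/n$.*

*The constants depend only on $d,k,\alpha$, and in part 2 also on $\beta,C_0$.*

Part 1 covers Experiments I–III of [GOV17], and part 3 covers Experiment IV.

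No estimator that is a fixed linear combination of powers of neighbor distances has this uniformity, including those of [LPS08, BS23]. For fixed $n$ and $r\to1$, such an estimator has a finite limit in distribution, while $J_\alpha\to\infty$. Whitening does not repair this in part 3, where the covariance of the mixture is already the identity. The proofs are in Section 8.

## 5 Discussion

The randomization can be averaged out. The statistic $\mathbb E[\widehat J_\alpha\mid X_1,\dots,X_n]$ is a deterministic function of the data, with the same mean and no larger error. It depends on all the samples, so it does not conflict with Proposition 3.1.

Our rates are for the estimator (3); the rate of the original $k$-LNN estimator is not determined here. For a fixed, very smooth density in high dimension, weighted estimators [BS23] have better known rates than part 2 of the corollary. We have analyzed $\widehat H$ only at Gaussians. For integer $\alpha$, Theorem 2 gives nonnegative exact estimators of every degree, and it would be interesting to bound their variance.

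## 6 Proof of Theorem 1

### 6.1 Proof of Lemma 2.1

We have $\mathbb P(D_j\le h\mid X_j)=K((X_j-x)/h)$, so $D_j$ has distribution function $m(x,\cdot)$. This function is continuous because $\|X_j-x\|$ has no atoms. Hence $U$ is the $(k+1)$-th smallest of $n-1$ independent uniform variables.

Now condition on $\rho=h$, on the index attaining it, and on the $k$ indices with smaller $D_j$. The corresponding pairs $(X_j,D_j)$ remain independent, each conditioned on $D_j<h$. Bayes' rule gives the density $q_{x,h}$. ∎

### 6.2 Proof for $\alpha>1$

Write $S_1=\sum_jz_j$, $S_2=\sum_jz_jz_j^T$ and $W_\kappa=S_2-S_1S_1^T/\kappa$. For real $\kappa>d$, define
$$\Psi_\kappa(S_1,S_2)=\frac{\pi^{(\kappa-1)d/2}}{\kappa^{d/2}\,\Gamma_d(\frac{\kappa-1}2)}\,|W_\kappa|^{(\kappa-d-2)/2}\,\mathbb I\{W_\kappa\succ0\},$$
where $\Gamma_d(a)=\pi^{d(d-1)/4}\prod_{j=1}^d\Gamma(a-\frac{j-1}2)$.

For $A\succ0$ and $a>(d-1)/2$, we use the matrix gamma integral [Mui82]
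$$\int_{W\succ0}|W|^{a-(d+1)/2}e^{-\mathrm{tr}AW}dW=\Gamma_d(a)|A|^{-a}.$$
Integrating first over $W_\kappa$ and then over $S_1$ gives
$$\int\Psi_\kappa\,e^{b^TS_1-\mathrm{tr}AS_2}\,dS_1dS_2=\Lambda(b,A)^\kappa,\qquad \Lambda(b,A)=\int e^{b^Tz-z^TAz}dz=\frac{\pi^{d/2}e^{b^TA^{-1}b/4}}{|A|^{1/2}} .\tag{8}$$
By uniqueness of Laplace transforms, $\Psi_k$ is the density of the image of Lebesgue measure on $(\mathbb R^d)^k$ under $(S_1,S_2)$.

We have $W_k=k\Sigma$ and $W_{k-s}=k(\Sigma-\frac s{k-s}\mu\mu^T)\preceq W_k$. So $\Psi_{k-s}$ vanishes wherever $\Psi_k$ does, and (2) is exactly $\Psi_{k-s}/\Psi_k$. If the $Z_j$ are i.i.d. with Gaussian density $\phi(z)=e^{b^Tz-z^TAz}/\Lambda$, then (8) yields
$$\mathbb E_\phi[T]=\Lambda^{k-s}/\Lambda^k=\phi(0)^s .\tag{9}$$

For Gaussian $f$, apply (9) to $\phi=q_{x,\rho}$. This gives $\mathbb E[T\mid\rho]=f(x)^sU^{-s}$. Taking expectations and using (1) proves the pointwise identity, and integrating against $f$ gives $\mathbb E\widehat J_\alpha=J_\alpha$.

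### 6.3 Proof for the Shannon entropy

Choose coordinates in which $f=N(0,\mathrm{diag}(\sigma_i^2))$, and write $x_i=\sigma_i\xi_i$. Then
$$m(x,h)=\prod_i\frac h{\sqrt{h^2+\sigma_i^2}}\exp\Big\{-\frac{x_i^2}{2(h^2+\sigma_i^2)}\Big\}.\tag{10}$$
Also $q_{x,h}=N(v,V)$, with $v_i=-h^2x_i/(h^2+\sigma_i^2)$ and $V=\mathrm{diag}\big(h^2\sigma_i^2/(h^2+\sigma_i^2)\big)$. In particular,
$$V\preceq h^2I,\qquad v^TV^{-1}v\le\|\xi\|^2 .\tag{11}$$

Given $\rho=h$, the matrix $W=k\Sigma$ is Wishart with $k-1$ degrees of freedom and scale $V$, and is independent of $\mu\sim N(v,V/k)$. The standard identities [Mui82]
$$\mathbb E\log|W|=\log|2V|+\sum_{j=1}^d\psi\Big(\frac{k-j}2\Big),\qquad \mathbb E[W^{-1}]=\frac{V^{-1}}{k-d-2}$$
give
$$\mathbb E[T^0\mid\rho]=\tfrac12\log|2\pi V|+\tfrac12v^TV^{-1}v=\log U-\log f(x).$$
They also give, with (11), $\mathbb E[|T^0|\mid\rho]\le C(1+\|\xi\|^2+|\log U|+|\log f(x)|)$, which justifies integrating over $\rho$ and $x$. Since $\mathbb E\log U=\psi(k+1)-\psi(n)$, the proof is complete. ∎

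## 7 Proof of Theorem 2

### 7.1 Proof of Sufficiency

Case 2 is Theorem 1, since rescaling $R$ does not change the selected neighbors. For case 1, let $s$ be a positive integer. We construct the Rao–Blackwell estimator in the local exponential family.

Let $\Phi_1(z)\in\mathbb R^N$ list the monomials of degrees $1,\dots,\ell$, and put $\Phi_p(z_1,\dots,z_p)=\sum_j\Phi_1(z_j)$. Let $\nu_p$ be the image of $\prod_jK(z_j)\,dz$ under $\Phi_p$. It is locally finite because $\Phi_p$ is proper. The kernel is positive on an open ball $O$ centered at $0$, possibly all of $\mathbb R^d$, and vanishes almost everywhere outside $O$.

Take $k=N+s$. We claim that $\nu_N\ll\nu_k$.

The partial derivatives of $\Phi_1$, taken at all points, span $\mathbb R^N$, since a polynomial with zero gradient and zero constant term vanishes. So some maximal minor of the derivative of $\Phi_N$ is a nonzero polynomial, and $\Phi_N$ is a submersion almost everywhere. Hence $\nu_N$ is absolutely continuous and is carried by the image $\mathcal V$ of the regular points in $O^N$.

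Appending $s$ zeros to such a point gives a regular point of $\Phi_k$ in $O^k$ with the same image. Near each point of $\mathcal V$, every $\nu_k$-null set is therefore Lebesgue null. This proves the claim.

Now set
$$T(z,h)=h^{-ds}\,\frac{d\nu_N}{d\nu_k}\big(\Phi_k(z/h)\big)\ge0 .$$
For $f$ in the model, $f(x+hz)=f(x)e^{\theta^T\Phi_1(z)}$ for some $\theta$. Put $L=\int Ke^{\theta^T\Phi_1}=m(x,h)/(h^df(x))$. By Lemma 2.1,
$$\mathbb E[T\mid\rho=h]=h^{-ds}L^{N}/L^k=(f(x)/m(x,h))^s ,$$
and (4) follows.

### 7.2 Proof of Necessity

Suppose exact debiasing is possible with $\alpha\notin\{2,3,\dots\}$, and take $x=0$.

**Step 1: a fixed bandwidth.** For $f$ in the model, $D_j$ has a positive density on $(0,\infty)$, so conditioning on $U$ is the same as conditioning on $\rho$. By Lemma 2.1, $\mathbb E[T\mid U=u]$ does not depend on $n$.

For $\alpha\neq1$, identity (4) says that the integrable function
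$$u^k\big(\mathbb E[T\mid U=u]-f(0)^su^{-s}\big)$$
is orthogonal on $(0,1)$ to every power of $1-u$. Hence it vanishes almost everywhere. For $\alpha=1$, the same argument gives $\mathbb E[T\mid U=u]=\log(u/f(0))$.

Apply this to $f\propto\exp(b^Tz-z^TAz-a\|z\|^4)$ with $A\succ0$. Here $a=0$, or also $a=1$ if $\ell\ge4$. Fix $a$, and choose one bandwidth $h$ at which the conditional identity holds for a countable dense set of $(b,A)$. Put $K_0(z)=K(z/h)e^{-a\|z\|^4}$ and
$$L(b,A)=\int K_0(z)e^{b^Tz-z^TAz}dz,\qquad G(b,A)=\int T(z,h)\prod_{j=1}^kK_0(z_j)e^{b^Tz_j-z_j^TAz_j}\,dz .$$
Since $f(0)/m(0,h)=1/L$, on that dense set we have
$$G=L^{k-s}\quad(\alpha\ne1),\qquad G=L^k\log L\quad(\alpha=1).\tag{12}$$
The set where $G$ converges absolutely is convex, so it contains every $(b,A)$ with $A\succ0$. Thus $G$ is continuous there and entire in $b$, and (12) holds for all real $b$ and all $A\succ0$.

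**Step 2: the kernel and the degree.** Fix a unit vector $v$. For $y\in\mathbb C$ and real $t>-1$, write $L(y,t)=L(yv,I+tvv^T)$, and likewise for $G$. Differentiating under the integral gives
$$\partial_tL=-\partial_y^2L .\tag{13}$$

**Lemma 7.1.** *If $L$ has a zero, then $L(\cdot,t)$ has a simple zero for some $t>-1$.*

By (12) and analytic continuation in $y$,
$$G'/G=(k-s)L'/L\quad(\alpha\ne1),\qquad (G/L^k)'=L'/L\quad(\alpha=1).$$
At a simple zero of $L$, the first identity says that the entire function $G$ vanishes to the non-integer order $k-s$. The second says that the derivative of a meromorphic function has residue $1$. Both are impossible, so $L$ has no zeros.

Since $|L(y,0)|\le Ce^{|y|^2/4}$, Hadamard's factorization theorem shows that $L(\cdot,0)$ is the exponential of a polynomial of degree at most two. So every one-dimensional projection of the measure $K_0(z)e^{-\|z\|^2}dz$ is Gaussian, up to normalization. The measure is therefore Gaussian, and $\log K_0$ agrees almost everywhere with a quadratic polynomial.

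Taking $a=0$ shows that $K(u)=e^{-c\|u\|^2}$. If $\ell\ge4$, taking $a=1$ then gives a contradiction. Hence $\ell=2$.

**Step 3: the order.** Suppose that $s<0$. Take $a=0$, so that $K_0(z)=e^{-c'\|z\|^2}$ and $L(b,A)=\Lambda(b,A+c'I)$. Regard $T$ as a function of $\kappa=k+d$ vectors that ignores the last $d$.

By (12), the image of $T(z,h)\,dz$ under $(S_1,S_2)$ has Laplace transform $\Lambda^{\kappa-s}$ on an open set. By (8) and uniqueness, this image has density $\Psi_{\kappa-s}$. On the other hand, it is carried by $\{W_\kappa\succeq0\}$. But
$$W_{\kappa-s}=W_\kappa+\Big(\frac1\kappa-\frac1{\kappa-s}\Big)S_1S_1^T,$$
and the coefficient is positive. So $\Psi_{\kappa-s}>0$ on a nonempty open set where $W_\kappa$ has a negative eigenvalue. This contradiction proves $\alpha\ge1$. ∎

### 7.3 Proof of Lemma 7.1

Each $L(\cdot,t)$ is positive on the real line, so its zeros have finite multiplicity. Among all zeros for all $t$, choose $(y_0,t_0)$ with the least multiplicity $p$, and suppose that $p\ge2$.

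By Rouché's theorem, for $t$ near $t_0$ there are exactly $p$ zeros near $y_0$, counted with multiplicity. By minimality they coincide at one point $y(t)$. The implicit function theorem, applied to $\partial_y^{p-1}L$, shows that $y(t)$ is differentiable. Differentiating $\partial_y^{p-2}L(y(t),t)=0$ at $t_0$ and using (13) gives
$$0=y'(t_0)\,\partial_y^{p-1}L-\partial_y^pL=-\partial_y^pL(y_0,t_0)\ne0,$$
a contradiction. ∎

### 7.4 Proof of Proposition 3.1

Suppose such $b_n$ exist, and take $x=0$. Let $\omega_f$ be the image of $f(0)^{-s}T(z)\prod_jf(z_j)\,dz$ under the map
$$z\mapsto\mathbb P\big(\|X\|\le\max_j\|z_j\|\big)\in[0,1).$$
Then $b_n=\binom{n-1}k\int(1-u)^{n-1-k}\,d\omega_f(u)$ for all large $n$. By the Weierstrass theorem, $\omega_f$ does not depend on $f$. Write $\Omega(u)=\omega_f([0,u])$, which is finite for $u<1$.

Choose a bounded centered ball $O$ with $\int_{O^k}T>0$. Take $f(z)=f(0)e^{yz^{(1)}-t\|z\|^2}$, where $z^{(1)}$ is the first coordinate, and put
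$$L(y,t)=\int_Oe^{yz^{(1)}-t\|z\|^2}dz,\qquad G(y,t)=\int_{O^k}T(z)\prod_je^{yz_j^{(1)}-t\|z_j\|^2}dz .$$
At $u=f(0)L(y,t)$ we have $\Omega(u)/u^{k-s}=G/L^{k-s}$.

For fixed real $y$, this $u$ tends continuously to $0$ as $t\downarrow0$. So $\lim_{u\downarrow0}\Omega(u)/u^{k-s}$ exists and equals $G(y,0)/L(y,0)^{k-s}$, whatever $y$ is. Hence $G(\cdot,0)=cL(\cdot,0)^{k-s}$ on the real line, with $c>0$.

Both $G(\cdot,0)$ and $L(\cdot,0)$ are entire. The latter has simple zeros on the imaginary axis, at scaled zeros of the Bessel function of order $d/2$. As in Step 2, this forces $k-s$ to be an integer. ∎

## 8 Proof of Theorem 3

Since $k-d>2s+2$, we can fix $p>2$ and $0<r<s$ such that
$$ps(1+1/r)<k-d .\tag{14}$$
Write $Y_i=T_i/B_n$, and let $P$ be the law of $X$.

For a finite measure $Q$, let $M_Q\varphi(x)$ be the supremum of the $Q$-averages of $|\varphi|$ over closed balls centered at $x$. We use three facts.

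- $M_Q$ is bounded on $L^t(Q)$ for $t>1$, with a constant depending only on $d$ and $t$ [Mat95, Theorem 2.19].
- $|\varphi|\le M_Q\varphi$ holds $Q$-almost everywhere for integrable $\varphi$ [Mat95, Corollary 2.14].
- Any $Q$-average of $|\varphi|$ with radially non-increasing weights about $x$ is at most $M_Q\varphi(x)$, since it is a mixture of ball averages.

Maximal functions were used for nearest neighbor entropy estimates in [JGH18]. Put $F=(M_Pf^r)^{1/r}$. Then $f\le F\le\|f\|_\infty$ holds $P$-almost everywhere, and
$$\int F^s\,dP\le CJ_\alpha,\qquad\int F^{2s}\,dP\le CJ_{2\alpha-1}.\tag{15}$$

### 8.1 A moment bound

For a density $q$, put $a(q)=(\int q^{1+r})^{1/r}$. Hölder's inequality gives, for every measurable set $E$,
$$q(E)\le\big(a(q)\,\mathrm{vol}(E)\big)^{r/(1+r)} .\tag{16}$$

**Lemma 8.1.** *If $Z_1,\dots,Z_k$ are i.i.d. with density $q$, then $\mathbb E_q[T^p]\le C\,a(q)^{ps}$.*

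*Proof.* The last exponent in (2) is nonnegative. Where $T>0$, we have $|S_2|=|k\Sigma|(1+\mu^T\Sigma^{-1}\mu)\le(k/s)|k\Sigma|$. Hence $T\le C|S_2|^{-s/2}$.

We now use a small-determinant argument of the kind in [Gre11]. Suppose $|S_2|^{1/2}\le t$, and choose $d$ of the vectors with the largest absolute determinant. That determinant is at most $t$, by the Cauchy–Binet formula. By Cramer's rule, the other vectors lie in the symmetric parallelepiped spanned by the chosen ones, which has volume at most $2^dt$. A union bound and (16) give
$$\mathbb P\big(|S_2|^{1/2}\le t\big)\le\binom kd\big(2^da(q)\,t\big)^{(k-d)r/(1+r)} .$$
The exponent exceeds $ps$ by (14). Integrating the tail proves the lemma. ∎

Since $K\le1$, we have $q_{x,h}(z)\le f(x+z)/m(x,h)$. The third fact above then gives
$$a(q_{x,h})\le F(x)/m(x,h).\tag{17}$$
By (1), $\mathbb E[U^{-t}]\asymp n^t$ for $0<t<k+1$. Lemmas 2.1 and 8.1 therefore yield
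$$\mathbb E[Y_i^p\mid X_i]\le CF(X_i)^{ps}.\tag{18}$$

### 8.2 Proof of the Bias Bound

Write $q=q_{x,h}$ and $m=m(x,h)$. We claim that, for $P$-almost every $x$ and every $h$,
$$|m^s\,\mathbb E_qT-f(x)^s|\le CF(x)^s\,\varepsilon(x,h).\tag{19}$$
If $\varepsilon(x,h)\ge1/8$, this follows from Lemma 8.1 and (17).

Otherwise, take an admissible $g$ for which the expression under the infimum equals $\delta^2\le1/64$. Put $m_g=\int K(z/h)g(x+z)\,dz$ and $\phi(z)=K(z/h)g(x+z)/m_g$. The triangle inequality in $L^2$ gives
$$\big|\sqrt{m_g/m}-1\big|\le\delta,\qquad\|\sqrt q-\sqrt\phi\|_2\le2\delta .$$
The density $\phi$ is Gaussian, so by (9),
$$m^s\,\mathbb E_\phi T=(m/m_g)^sf(x)^s=f(x)^s(1+O(\delta)).$$

The total variation distance between $q$ and $\phi$ is at most $1/4$. The level ellipsoid of $\phi$ with $\phi$-mass $1/2$ has volume $C/\|\phi\|_\infty$ and $q$-mass at least $1/4$. Hence (16) gives $a(\phi)\le\|\phi\|_\infty\le C\,a(q)$.

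Squared Hellinger distance is subadditive over products. Cauchy–Schwarz, Lemma 8.1 and (17) now give
$$|\mathbb E_qT-\mathbb E_\phi T|\le2\sqrt k\,\delta\big((\mathbb E_qT^2)^{1/2}+(\mathbb E_\phi T^2)^{1/2}\big)\le C\delta\,(F(x)/m)^s .$$
Taking the infimum over $g$ proves (19).

Multiply (19) by $U^{-s}/B_n$, which has mean one and bounded second moment, and average over $\rho$ and $x$. We obtain
$$|\mathbb E\widehat J_\alpha-J_\alpha|\le C\int F^s\varepsilon_n\,dP .\tag{20}$$
Together with (15), this proves (7).

### 8.3 Proof of the Variance Bound

We use the Efron–Stein inequality, as in [BD15, GOV17], with the maximal inequality in place of a count of neighbors. For $n=k+2$, the bound (6) follows from (18) and (15), so let $n\ge k+3$.

Write $\mathbf X=(X_1,\dots,X_n)$. The $Y_i$ are independent given $\mathbf X$, so
$$\mathrm{Var}\Big[\sum_iY_i\Big]\le n\,\mathbb EY_1^2+\mathrm{Var}[S],\qquad S=\sum_i\mathbb E[Y_i\mid\mathbf X].$$

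Let $N_i$ be the set of $k$ indices selected at $X_i$. Let $\Delta_i$ be the maximum of $T/B_n$ over the $k$-subsets of the first $k+1$ neighbors of $X_i$. Deleting sample $j\neq i$, while keeping $B_n$, changes $Y_i$ by at most $\Delta_i\mathbb I\{j\in N_i\}$.

Lemma 2.1 with $k+1$ in place of $k$ shows that $\Delta_i$ also satisfies (18). So $\delta_i=\mathbb E[\Delta_i^p\mid\mathbf X]^{1/p}$ obeys $\mathbb E\delta_i^2\le CJ_{2\alpha-1}$, by Jensen's inequality and (15).

The Efron–Stein inequality states that $\mathrm{Var}[S]\le\sum_j\mathbb E(S-S^{(j)})^2$ whenever $S^{(j)}$ does not depend on $X_j$. Taking $S^{(j)}$ to be $S$ with sample $j$ deleted gives
$$\mathrm{Var}[S]\le2n\,\mathbb EY_1^2+2\,\mathbb E\sum_ja_j^2,\qquad a_j=\sum_{i\ne j}\mathbb E[\Delta_i\mathbb I\{j\in N_i\}\mid\mathbf X].$$
It remains to show that $\sum_ja_j^2\le C\sum_i\delta_i^2$.

Put $\pi_{ij}=\mathbb P(j\in N_i\mid\mathbf X)$ for $j\ne i$, and $\pi_{ii}=1$. These weights sum to $k+1$ over $j$. They are non-increasing in $\|X_j-X_i\|$. Indeed, if a farther sample is selected, then swapping its radius with that of a nearer sample causes the nearer one to be selected.

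Let $p'=p/(p-1)<2$, and let $Q$ be the empirical measure. For $b_j\ge0$, regarded as a function on the sample points, Hölder's inequality gives
$$\sum_ja_jb_j\le C\sum_i\delta_i\Big(\sum_j\pi_{ij}b_j^{p'}\Big)^{1/p'}\le C\sum_i\delta_i\big(M_Q(b^{p'})(X_i)\big)^{1/p'}\le C\|\delta\|_2\|b\|_2 .$$
The last step uses the maximal inequality in $L^{2/p'}(Q)$. Taking $b=a$ completes the proof of (6).

### 8.4 Proof of Consistency

Let $x$ be a Lebesgue point of $f$ with $f(x)>0$. The constant function $g\equiv f(x)$ gives
$$\varepsilon(x,h)^2\le\frac1{m(x,h)}\int K(z/h)\,|f(x+z)-f(x)|\,dz\longrightarrow0\qquad(h\to0).$$
Also $\rho\to0$ in probability, because $U\to0$ and $m(x,h)>0$ for every $h>0$. Hence $\varepsilon_n(x)\to0$. Dominated convergence in (20) gives $\mathbb E\widehat J_\alpha\to J_\alpha$.

By (18), uniformly in $n$,
$$\mathbb E(Y_1-\lambda)_+\le C\int\min\{F^s,\lambda^{1-p}F^{ps}\}\,dP,$$
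and the right side tends to $0$ as $\lambda\to\infty$. The argument of Section 8.3, with $\Delta_i$ replaced by $\lambda$, shows that the average of the $Y_i\wedge\lambda$ has variance at most $C\lambda^2/n$. Letting $n\to\infty$ and then $\lambda\to\infty$ proves (5). ∎

### 8.5 Proof of Corollary 4.1

In all three cases $J_\alpha\asymp\|f\|_\infty^s$ and $J_{2\alpha-1}\le\|f\|_\infty^{2s}$. So Theorem 3 gives
$$\mathcal R_n\le C\big(n^{-1}+(\mathbb E\,\varepsilon_n(X))^2\big).$$
Part 1 follows because $\varepsilon=0$.

For the other parts, let $\gamma=N(0,\mathrm{diag}(\sigma_i^2))$ with $\sigma_i\le1$. Write $x_i=\sigma_i\xi_i$ and $w=1+\|\xi\|$. By (11), a vector $Z$ with density proportional to $K(z/h)\gamma(x+z)$ can be realized so that
$$\|Z\|\le hw(1+\|\zeta\|),\qquad\zeta\sim N(0,I).\tag{21}$$
If $f\ge c\gamma$, then (10) gives
$$(\rho\wedge1)^d\le C\,Ue^{\|\xi\|^2/2}.\tag{22}$$

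**Part 2.** Take $g=\gamma e^{\tilde\eta}$, where $\tilde\eta$ is the Taylor polynomial of $\eta$ at $x$ of degree $\lceil\beta\rceil-1\le2$. The remainder at $x+z$ is at most $C\min\{\|z\|^\beta,1+\|z\|^2\}$. Since $(e^{t/2}-1)^2\le t^2e^{|t|}$ and $f\asymp\gamma$, (21) gives
$$\varepsilon(x,h)^2\le C\,\mathbb E\big[\|Z\|^{2\beta}e^{C\|Z\|^2}\big]\le C(hw)^{2\beta}$$
whenever $hw$ is below a small constant.

As $\varepsilon\le1$, it follows that $\varepsilon(x,h)\le C(w(h\wedge1))^{\beta'}$ for all $h$, where $\beta'=\min\{\beta,d/2\}$. By (22) and $\mathbb EU=(k+1)/n$,
$$\varepsilon_n(x)\le Cw^{\beta'}e^{\|\xi\|^2/4}n^{-\beta'/d}.$$
Integrating against $f\le C\gamma$ proves part 2.

**Part 3.** The ratio $\widehat J_\alpha/J_\alpha$ is invariant under rotations and dilations. We may therefore take $f=(\gamma_1+\gamma_2)/2$, where
$$\gamma_1=N(0,\mathrm{diag}(1,\sigma^2)),\qquad\gamma_2=N(0,\mathrm{diag}(\sigma^2,1)),\qquad0<\sigma\le1 .$$
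By symmetry, it suffices to integrate $\varepsilon_n$ over $\{|x_1|\ge|x_2|\}$, where $f\le\gamma_1$. Use (21) and (22) with $\gamma=\gamma_1$, and put
$$\tau=\sigma+h,\qquad y=1+\frac{|x_1|}\tau,\qquad\delta=\frac{hwy}\tau,\qquad c_h=\frac{1-\sigma^2}{2(\sigma^2+h^2)(1+h^2)} .$$
Let $\lambda(u)=\gamma_2(u)/\gamma_1(u)=e^{-c_0(u_1^2-u_2^2)}$. The choice $g=\gamma_1f(x)/\gamma_1(x)$ gives
$$\varepsilon(x,h)^2\le\mathbb E\Big[\big(\sqrt{\lambda(x+Z)}-\sqrt{\lambda(x)}\big)^2\Big].$$

We bound this in two ways. First, (10) gives $\mathbb E\lambda(x+Z)=e^{-c_h(x_1^2-x_2^2)}\ge\lambda(x)$, so $\varepsilon^2\le2e^{-c_h(x_1^2-x_2^2)}$. Second, if $\delta$ is below a small constant, then $\sigma\ge\tau/2$. In that case (21) gives
$$|\log\lambda(x+Z)-\log\lambda(x)|\le C\delta(1+\|\zeta\|)^2,$$
so $\varepsilon^2\le C\delta^2\lambda(x)$. In all cases, therefore,
$$\varepsilon(x,h)\le C\delta\,e^{-c_h(x_1^2-x_2^2)/2}.$$

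The exponential factor is at most $C(w/y)^3$. Indeed, if $\tau\ge1/2$ or $|x_1|\le2|x_2|$, then $y\le2w$. Otherwise $c_h\ge0.3/\tau^2$, and the factor is at most $e^{-c(y-1)^2}$. Hence
$$\varepsilon(x,h)\le Cw^4\chi(h,\xi_1),\qquad\chi(h,t)=\frac{h(\sigma+h)}{(\sigma+h+|t|)^2}.$$
We may replace $h$ by $h\wedge1$ here, since $\varepsilon\le1\le4w^2\chi(1,\xi_1)$.

The function $\chi$ is non-decreasing in $h$, and $\chi(ah,t)\le a^2\chi(h,t)$ for $a\ge1$. Put $\bar h=n^{-1/2}e^{\|\xi\|^2/4}$. By (22), $\rho\wedge1\le C(1+nU)^{1/2}\bar h$. Since $\mathbb E(1+nU)^2\le C$, we get
$$\varepsilon_n(x)\le Cw^4\chi(\bar h,\xi_1).$$

Finally, integrate against the standard normal density of $\xi$.

- On $|\xi_1|>1$, use $\chi(\bar h,\xi_1)\le\bar h$.
- On $|\xi_1|\le1$, use $\bar h\le Cn^{-1/2}e^{\xi_2^2/4}$, and integrate first in $\xi_1$ using $\int\chi(h,t)\,dt=2h$.

Each region contributes at most $Cn^{-1/2}$, with $C$ independent of $\sigma$. ∎
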